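\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\capm}{\operatorname{cap}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\HH}{\mathcal{H}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title[Optimal drift with a budget of evaluations]{Optimal drift with a budget of function evaluations: the exact exponent in every dimension}
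\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how closely the criterion of the optimal drift optimizer of Li, Li, Tadmor and Tr\'elat can be met with a given number of evaluations of a Lipschitz, possibly non-convex, objective. For every dimension $d\geq2$, every temperature and every tolerance on the cost, we find the minimax number of evaluations up to a polynomial factor. Its exponent is given by an explicit one-dimensional variational problem. One algorithm attains it at all budgets: a Metropolis walk on the sum of the Gibbs measure and of a radial measure with uniformly distributed radius. The proof uses spherical isoperimetry to reduce an arbitrary landscape to a convex function on a half-plane. The exponent at zero tolerance also governs the computation of the value function and of the optimal feedback. The formula interpolates between the error $N^{-1/d}$ of deterministic global optimization and the dimension-free sampling exponent recently found by Vence-Nogueira.
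\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{intro_sec}

Let $f:\R^d\to\R$ be a possibly non-convex objective that is accessed through its values. Li, Li, Tadmor and Tr\'elat \cite{LLTT} propose to minimize it by following the diffusion that is optimal for
\begin{equation}\label{criterion}
J^\lambda(u)=\E\bigg[f(X_T)+\frac{\lambda}{2T}\int_0^T|u_t|^2\dd t\bigg],
\qquad X_t=x_0+\int_0^tu_s\dd s+\sqrt{2\beta}B_t .
\end{equation}
They show that the terminal law of this diffusion is the Gibbs measure of the penalized energy
\begin{equation}\label{energy}
y\mapsto f(y)+\frac{\lambda}{2T^2}|y-x_0|^2
\end{equation}
at inverse temperature $\alpha_\lambda=\frac{T}{2\lambda\beta}$. The optimal drift points to the barycenter of this measure, and a unique global minimizer is selected as $\lambda\downarrow0$. They leave open the complexity at finite $\lambda$, and the comparison with other methods at equal budget. We study the minimax form of these questions: \emph{how close to the minimum of \eqref{criterion} can any method come with $N$ evaluations of $f$?}

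We assume only that $f$ is $L$-Lipschitz. The problem then has three parameters: the dimension $d$, the tolerance $\varepsilon$ on $\alpha_\lambda J^\lambda$, and the dimensionless Lipschitz constant
\begin{equation}\label{Lambda}
\Lambda=\alpha_\lambda L\sqrt{2\beta T}.
\end{equation}

Some parts of this parameter space are understood. In fixed dimension, the rates for global optimization are classical \cite{NemirovskyYudin83}, and Holzm\"uller and Bach \cite{HolzmullerBach25} obtained rates for Gibbs sampling and free energies on a cube, with constants that depend on $d$. For smooth potentials, He and Zhang \cite{HeZhang25} determined the complexity of sampling up to a constant factor in the exponent. For convex $f$, the terminal law can be sampled with about $\Lambda^2$ evaluations \cite{GopiLeeLiu22}. The closest result to ours is due to Vence-Nogueira \cite{Vence26}. He proved that, in the worst case over all dimensions, sampling a $\Lambda$-Lipschitz tilt of a Gaussian takes $\Theta(\Lambda e^{\Lambda^2/8})$ evaluations, exactly or with any fixed total variation error. This is the corner $d\gg\Lambda^2$, $\varepsilon\ll\Lambda^2$ of our problem. The global-optimization limit $\lambda\downarrow0$ leaves that corner, and so does any budget too small for accurate sampling.

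The present paper covers the whole parameter space. It establishes the following facts.
\begin{enumerate}[label=(\roman*)]
\item The minimax number of evaluations is $e^{\HH(\varepsilon)}$, up to a factor polynomial in $d$, $\Lambda$ and $1/\varepsilon$, for an explicit function $\HH=\HH_{d,\Lambda}$ (Theorem \ref{main}). The degree of the polynomial is an absolute constant.
\item One gradient-free algorithm, which stores a bounded number of points, attains this exponent at every budget (Theorem \ref{algo_thm}).
\item When $d\gg\Lambda^2$, one has $\HH(\varepsilon)\approx\frac12(\Lambda/2-\varepsilon/\Lambda)_+^2$. When $d\ll\Lambda^2$, each additional dimension costs a factor of about $\Lambda^2/(2\varepsilon+2d\log(\Lambda^2/d))$ (Propositions \ref{high_dim} and \ref{low_temp}).
\item The exponent $\HH(0)$ is also that of computing the value function or the optimal feedback. It suffices for an Euler scheme whose cost is nearly optimal (Theorem \ref{feedback} and Corollary \ref{euler}).
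\end{enumerate}

Two of our devices are standard. Lower bounds that hide mass in one of many regions appear in \cite{NemirovskyYudin83,GeLeeRisteski18,HeZhang25}. Filling in the low-density regions of a target goes back to umbrella sampling and defensive mixtures \cite{TorrieValleau77,Hesterberg95}, and flattened targets are used for complexity bounds in \cite{Chak24,HeZhang25}. Our contribution is to identify the extremal hidden region and the right filling measure, and to prove by an isoperimetric argument that the two match.

The relevant geometry is already visible without noise. For $\beta=0$, the criterion reduces to the minimization of \eqref{energy}; see \cite[Proposition 1.1]{LLTT}.

\begin{proposition}[Deterministic warm-up]\label{warmup}
Let $0<\phi\leq\pi/2$ and $E_0=\frac{L^2T^2}{2\lambda}$.
\begin{enumerate}[label=(\alph*)]
\item Let $f$ be $L$-Lipschitz and let $y^*$ minimize \eqref{energy}. Every line through $x_0$ at an angle at most $\phi$ from $y^*-x_0$ contains a point whose energy is within $E_0\sin\phi$ of the minimum.
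\item There is a radial function about $x_0$ that can be modified inside any circular cone of vertex $x_0$ and half-angle $\phi$, so that the result is $L$-Lipschitz and every point outside the cone misses the minimal energy by at least $E_0\sin\phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
After rescaling, the energy is $|x|^2/2-g(x)$, where $g$ is $1$-Lipschitz and $E_0=1/2$. Let $p=|p|\theta$ be the minimizer, let $e$ be a unit vector of the line, and let $r\in\R$ minimize $r^2/2+|p-re|$. Optimality gives a vector $v$ with $|v|\leq1$, $v\cdot(p-re)=|p-re|$ and $r=v\cdot e$. The excess energy at $re$ is at most
$$
\frac{r^2}{2}+v\cdot(p-re)-\frac{|p|^2}{2}\leq\frac{(v\cdot\theta)^2-(v\cdot e)^2}{2}\leq\frac{\sin\phi}{2}.
$$
For (b), let $\psi$ be the angle between $x$ and the axis of the cone. Take $g(x)=|x|\cos(\min\{\psi,\phi\}-\chi)$ with $\chi=\phi/2-\pi/4$. The least energy is $-\frac12\cos^2\chi$ on the axis and $-\frac12\cos^2(\phi-\chi)$ outside the cone. The difference is $\frac12\sin\phi$.
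\end{proof}

A cone of half-angle $\phi$ contains about a fraction $\sin^{d-1}\phi$ of all directions, so $N$ random lines give an error of about $E_0N^{-1/(d-1)}$. With noise, a good point is no longer enough, because the control cost also charges for concentrating the terminal law. We will see that cones remain extremal, for a different value of $\chi$.

\medskip

Section \ref{exponent_sec} defines the exponent and states the main theorem, and Section \ref{proof_sec} proves it. Section \ref{asymp_sec} evaluates the exponent in high dimension and at low temperature. Section \ref{feedback_sec} treats the feedback and its discretization. Section \ref{conclusion_sec} discusses what remains open.

\section{Budgeted control and exact exponent}\label{exponent_sec}

This section normalizes the problem, defines the exponent, and proves the two geometric lemmas on which both bounds rest.

\subsection{Entropic formulation}

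\begin{assumption}\label{ass}
We have $d\geq2$, and $f$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

The function $g(x)=-\alpha_\lambda f(x_0+\sqrt{2\beta T}\,x)$ is then $\Lambda$-Lipschitz, with $\Lambda$ given by \eqref{Lambda}. After rescaling space and time, $\alpha_\lambda J^\lambda$ becomes
\begin{equation}\label{normalized}
J(u)=\E\bigg[-g(X_1)+\frac12\int_0^1|u_t|^2\dd t\bigg],\qquad X_t=\int_0^tu_s\dd s+B_t .
\end{equation}
A control is admissible if it is progressively measurable and square integrable, on some filtered probability space carrying the Brownian motion $B$. Let $\gamma$ be the standard Gaussian measure on $\R^d$, and set
$$
Z=\int e^g\dd\gamma,\qquad \mu=\frac{e^g}{Z}\,\gamma .
$$
Thus $\mu$ is the rescaled optimal terminal law of \cite{LLTT}.

By a theorem of F\"ollmer \cite{Follmer85,Lehec13}, the infimum of $\frac12\E\int_0^1|u_t|^2\dd t$ over admissible controls with terminal law $\nu$ is the relative entropy $\Ent(\nu|\gamma)$, and it is attained when finite. Hence $\min J=-\log Z$ and
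\begin{equation}\label{excess}
\inf\{J(u):X_1\sim\nu\}-\min J=\Ent(\nu|\mu).
\end{equation}

An \emph{algorithm} knows $d$ and $\Lambda$, may use randomness, evaluates $g$ at adaptively chosen points, and returns an output. Its \emph{budget} is the supremum, over all $\Lambda$-Lipschitz $g$, of its expected number of evaluations.

\begin{definition}\label{def_N}
For $\varepsilon>0$, let $\mathsf N(\varepsilon)$ be the infimum of the budgets of the algorithms with the following property: for every $\Lambda$-Lipschitz $g$, the output is distributed as the terminal state of an admissible control $u$ with $J(u)\leq\min J+\varepsilon$.
\end{definition}

By \eqref{excess}, the requirement is that the output law $\nu$ satisfy $\Ent(\nu|\mu)\leq\varepsilon$. Every scheme that computes a drift from values of $f$ along a trajectory, such as that of \cite[Section 4]{LLTT}, is an algorithm in this sense.

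Throughout, we set
$$
n=d-1,\qquad Q=d+\Lambda+1/\varepsilon,
$$
and $C$ denotes an absolute constant that may change from line to line. Integration by parts against the vector fields $x$ and $x/|x|$ gives $\int|x|^2\dd\mu=d+\int x\cdot\nabla g\dd\mu$ and $n\int|x|^{-1}\dd\mu=\int(|x|-\partial_rg)\dd\mu$. Therefore
\begin{equation}\label{moments}
\int|x|^2\dd\mu\leq(\Lambda+\sqrt d)^2,\qquad n\int\frac{\dd\mu}{|x|}\leq2\Lambda+\sqrt d .
\end{equation}

\subsection{The exponent}

Let $\sigma$ be the uniform probability measure on the unit sphere $S^n\subset\R^d$. In polar coordinates $x=r\omega$,
$$
\dd\gamma=\kappa e^{-I(r)}\dd r\dd\sigma(\omega),\qquad I(r)=\frac{r^2-n}{2}-n\log\frac{r}{\sqrt n}.
$$
We have $I(\sqrt n)=I'(\sqrt n)=0$, $I''\geq1$ everywhere, and $I''\leq2$ on $[\sqrt n,\infty)$. Hence $(2\pi)^{-1/2}\leq\kappa\leq2\pi^{-1/2}$. The Legendre transform of $I$ is
$$
I^*(b)=\max_{r>0}\,\big(br-I(r)\big)=\frac{b\big(b+\sqrt{b^2+4n}\big)}{4}+n\arsinh\frac{b}{2\sqrt n}.
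$$
The maximizer is $r(b)=(I^*)'(b)=\frac12(b+\sqrt{b^2+4n})$, and
\begin{equation}\label{radius}
\frac{1}{1+\Lambda}\leq r(b)\leq\Lambda+\sqrt n\qquad\text{for }|b|\leq\Lambda .
\end{equation}

Given $H\geq0$, which stands for the logarithm of the budget, we always denote by $\phi\in(0,\pi/2]$ the angle such that
$$
\sin^n\phi=e^{-H}.
$$
We define
\begin{equation}\label{Delta}
\Delta(H)=\max_{-\pi/2\leq\chi\leq\phi}\bigg[\frac{\Lambda^2}{2}\cos^2\chi+I^*(\Lambda\sin\chi)-I^*\big(\Lambda\cos(\phi-\chi)\big)\bigg]_+
\end{equation}
and, for $\varepsilon\geq0$,
\begin{equation}\label{exponent}
\HH(\varepsilon)=\min\{H\geq0:\Delta(H)\leq\varepsilon\}.
\end{equation}
The function $\Delta$ is continuous and $\Delta(0)=\Lambda^2/2$. Lemma \ref{planar} below shows that $\HH$ is well defined.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $d\geq2$, $\Lambda>0$ and $\varepsilon>0$,
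$$
Q^{-C}e^{\HH(\varepsilon)}\leq1+\mathsf N(\varepsilon)\leq Q^{C}e^{\HH(\varepsilon)} .
$$
\end{theorem}

In other words, up to polynomial changes of the budget, $\Delta(\log N)$ is the least excess cost that can be guaranteed with $N$ evaluations. By scaling, $\HH(\varepsilon)/n$ depends only on $\Lambda^2/n$ and $\varepsilon/n$. Theorem \ref{main} thus gives the limit of $d^{-1}\log(1+\mathsf N)$ whenever $\Lambda^2$ and $\varepsilon$ grow proportionally to $d$.

\subsection{Spherical caps and a convex function on the half-plane}

Let
$$
\capm(\psi)=\frac{\int_0^\psi\sin^{n-1}t\dd t}{\int_0^\pi\sin^{n-1}t\dd t}
$$
be the $\sigma$-measure of a cap of angular radius $\psi$. We write $A^t$ for the closed geodesic $t$-neighborhood of a closed set $A\subset S^n$. The L\'evy--Schmidt isoperimetric inequality \cite{FLM77} states that $\sigma(A)\geq\capm(\psi)>0$ implies $\sigma(A^t)\geq\capm(\psi+t)$ for $\psi+t\leq\pi$.

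\begin{lemma}\label{caps}
We have $\capm(2\pi/3)\geq2/3$ and
\begin{equation}\label{cap_bounds}
\frac{\sin^n\psi}{\pi n}\leq\capm(\psi)\leq\sin^n\psi\qquad\text{for }0<\psi\leq\pi/2 .
\end{equation}
If $0<a\leq1$ and $\sigma(A)\geq a\capm(\psi)>0$, then $\sigma(A^t)\geq a\capm(\psi+t)$ for $\psi+t\leq\pi$.
\end{lemma}

\begin{proof}
The function $\capm$ is convex on $[0,\pi/2]$, so $\capm(\pi/3)\leq1/3$. This gives the first claim by symmetry. For the lower bound in \eqref{cap_bounds}, insert a factor $\cos t$ in the numerator. For the upper bound, substitute $\sin t=\sin\psi\sin t'$, for which $\mathrm dt\leq\sin\psi\dd t'$.

Finally, choose $\psi'\leq\psi$ with $\capm(\psi')=a\capm(\psi)$. Being the distribution function of a log-concave density, $\capm$ is log-concave. Hence $\sigma(A^t)\geq\capm(\psi'+t)\geq a\capm(\psi+t)$.
\end{proof}

We will represent a subset of the sphere of radius $r$, of normalized measure $\capm(\psi)$, by the point $re_\psi$ of the upper half-plane, where $e_\psi=(\cos\psi,\sin\psi)$. Let $\psi(z)\in(0,\pi)$ denote the polar angle of a point $z=(z_1,z_2)$ with $z_2>0$. For $\psi(z)\leq\pi/2$, the Gaussian weight of a set represented by $z$ is about $e^{-W(z)}$, where
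\begin{equation}\label{W}
W(z)=I(|z|)-n\log\sin\psi(z)=\frac{z_1^2}{2}+I(z_2).
\end{equation}
The second expression shows that $W$ is convex.

For $v\in\R^2$, set $\Psi_v(z)=v\cdot z-W(z)$. Then
\begin{equation}\label{two_max}
\max_z\Psi_v(z)=\frac{v_1^2}{2}+I^*(v_2),\qquad\max_{r>0}\Psi_v(re_\phi)=I^*(v\cdot e_\phi)-H .
\end{equation}
The bracket in \eqref{Delta} is therefore $\max\Psi_v-I^*(v\cdot e_\phi)$, with $v=\Lambda e_\chi$. We also note that
\begin{equation}\label{angles}
e_\chi\cdot e_\psi\leq e_\chi\cdot e_\phi\qquad\text{for }-\pi/2\leq\chi\leq\phi\leq\psi\leq\pi/2 .
\end{equation}

\begin{lemma}\label{planar}
\begin{enumerate}[label=(\alph*)]
\item If $\Delta(H)>0$ and $0\leq H'\leq H$, then $\Delta(H')\geq\Delta(H)+H-H'$. Consequently, $\Delta$ is nonincreasing and vanishes on $[\Lambda^2/2,\infty)$, and $\HH$ is nonincreasing and $1$-Lipschitz.
\item Let $H\geq0$ and $0<\psi(p)<\phi$. There is a point $q$ with $\psi(q)=\phi$ and $(1+\Lambda)^{-1}\leq|q|\leq\Lambda+\sqrt n$ such that
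\begin{equation}\label{segment}
W(z)+\Lambda|z-p|\leq W(p)+\Delta(H)+H\qquad\text{for all }z\in[p,q].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v=\Lambda e_\chi$ be optimal in \eqref{Delta}, and let $p=(v_1,r(v_2))$ be the maximizer of $\Psi_v$. We have $\psi(p)\leq\pi/2$. If $\psi(p)\geq\phi$, then \eqref{angles} gives $\Psi_v(p)\leq I^*(v\cdot e_\phi)$, which contradicts $\Delta(H)>0$. So $\psi(p)<\phi$.

Let $\phi'\geq\phi$ be the angle associated with $H'$. Any segment from $p$ to the ray of angle $\phi'$ crosses the ray of angle $\phi$, and the concave function $\Psi_v$ is nonincreasing along it. By \eqref{two_max},
$$
I^*(v\cdot e_{\phi'})-H'\leq I^*(v\cdot e_\phi)-H .
$$
Since $\chi$ is also admissible for $\phi'$, the inequality in (a) follows. Taking $H'=0$ shows that $\Delta(H)>0$ forces $H<\Lambda^2/2$. If $\varepsilon<\varepsilon'$ and $\HH(\varepsilon')<H<\HH(\varepsilon)$, taking $H'=\HH(\varepsilon')$ gives $\varepsilon'\geq\varepsilon+H-\HH(\varepsilon')$. This is the Lipschitz bound.

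(b) Let $r>0$ minimize $I(r)+\Lambda|p-re_\phi|$. Set $q=re_\phi$ and $v=\Lambda(p-q)/|p-q|$. Then $I'(r)=v\cdot e_\phi$, so \eqref{radius} gives the bounds on $|q|$, and
\begin{equation}\label{dual}
I(r)+\Lambda|p-q|-W(p)=\Psi_v(p)-I^*(v\cdot e_\phi).
\end{equation}
Since $\psi(p)<\phi$, we have $v=\Lambda e_\chi$ with $\phi-\pi<\chi<\phi$.

If $\chi\geq-\pi/2$, the right-hand side of \eqref{dual} is at most $\Delta(H)$ by definition. Otherwise $v_1<0$, and $\Psi_v$ increases when $p$ is moved horizontally to the ray of angle $\phi$. By \eqref{two_max}, the right-hand side of \eqref{dual} is then at most $-H\leq\Delta(H)$.

As $W(q)=I(r)+H$, this proves \eqref{segment} at $z=q$. The inequality is clear at $z=p$, and its left-hand side is convex.
\end{proof}

\section{Hidden cones and an optimal algorithm}\label{proof_sec}

We first prove the lower bound in Theorem \ref{main}. We then describe the algorithm and show that no Lipschitz landscape is harder for it than a hidden cone.

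\subsection{Lower bound}

Fix $H$ with $\Delta(H)>0$. Let $v=\Lambda e_\chi$ be optimal in \eqref{Delta}, and set $b=v\cdot e_\phi$. For $\theta\in S^n$, let $\mathcal C_\theta$ be the set of points $x\neq0$ whose angle with $\theta$ is at most $\phi$, and let $P_\theta(x)=(\theta\cdot x,|x-(\theta\cdot x)\theta|)$. Define
\begin{equation}\label{hard}
g_0(x)=b|x|,\qquad
g_\theta(x)=\begin{cases}v\cdot P_\theta(x),&x\in\mathcal C_\theta,\\ b|x|,&x\notin\mathcal C_\theta.\end{cases}
\end{equation}
Both functions are $\Lambda$-Lipschitz. Indeed, $P_\theta$ is $1$-Lipschitz, and $g_\theta$ is its composition with a continuous, piecewise smooth function on the half-plane whose gradient has norm at most $\Lambda$. We denote the associated partition functions and Gibbs laws by $Z_0,Z_\theta$ and $\mu_0,\mu_\theta$.

\begin{lemma}\label{cone_mass}
There is an absolute constant $C_0$ such that
$\mu_\theta(\R^d\setminus\mathcal C_\theta)\leq Z_0/Z_\theta\leq Q^{C_0}e^{-\Delta(H)}$.
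\end{lemma}

\begin{proof}
The first inequality holds because $g_\theta=g_0$ outside the cone. Since $I''\geq1$, we have $Z_0\leq\kappa\sqrt{2\pi}\,e^{I^*(b)}\leq3e^{I^*(b)}$.

By \eqref{angles}, $g_\theta\geq v\cdot P_\theta$ on the half-space $\{\theta\cdot x\geq0\}$. Under $\gamma$, the two coordinates of $P_\theta$ are independent, and the first is standard Gaussian. The second has density $\kappa r^{-1}e^{-I(r)}/\int|x|^{-1}\dd\gamma$, which is at least $e^{-I(r)}/(6r)$ by \eqref{moments} with $g=0$. As $v_1\geq0$,
$$
Z_\theta\geq\frac{e^{v_1^2/2}}{2}\int_0^\infty\frac{e^{v_2r-I(r)}}{6r}\dd r .
$$
On $[r(v_2),r(v_2)+Q^{-2}]$, the bounds \eqref{radius} give $r\leq2Q$ and $I''\leq Q^3$. Hence $v_2r-I(r)\geq I^*(v_2)-1$ on this interval, and $Z_\theta\geq Q^{-C}e^{v_1^2/2+I^*(v_2)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let an algorithm as in Definition \ref{def_N} have budget $N$. Set $\varepsilon'=\varepsilon+C_0\log Q+3$ and $H=\HH(\varepsilon')$. Since $\HH$ is $1$-Lipschitz, it suffices to show that $N+1\geq Q^{-2}e^H$. Suppose that this fails. Then $H>0$, and $\Delta(H)=\varepsilon'$ by continuity.

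Run the algorithm on $g_0$, and draw $\theta\sim\sigma$ independently. By \eqref{cap_bounds}, the probability that an evaluation point or the output lies in $\mathcal C_\theta$ is at most $(N+1)e^{-H}\leq Q^{-2}$. Outside this event, the run on $g_\theta$ with the same random seed is identical. So there is a direction $\theta$ for which the output law $\nu$ on $g_\theta$ gives mass at least $1-Q^{-2}$ to $A=\R^d\setminus\mathcal C_\theta$.

The data-processing inequality, Lemma \ref{cone_mass} and $\Delta(H)\leq\Lambda^2/2$ now give
$$
\Ent(\nu|\mu_\theta)\geq\nu(A)\log\frac{1}{\mu_\theta(A)}-\log2\geq\Delta(H)-\frac12-C_0\log Q-\log2>\varepsilon,
$$
which is a contradiction.
\end{proof}

\begin{remark}[Derivatives do not help]\label{local}
Compose $g_0$ and $g_\theta$ with the $1$-Lipschitz map $x\mapsto(1-\rho/|x|)_+\,x$, where $\rho>0$ is arbitrarily small. This changes them by at most $\Lambda\rho$, and makes them agree in a neighborhood of every point outside $\mathcal C_\theta$. The lower bound therefore persists if a query at $x$ returns any information that depends only on the germ of $g$ at $x$.
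\end{remark}

\subsection{The algorithm}

Fix $0<\delta\leq1/100$ and set $R=10(d+\Lambda)/\delta$. The \emph{floor} $m_0$ is the law of $r\omega$, where $r$ is uniform on $[0,R+1]$ and $\omega\sim\sigma$ is independent of $r$. For a level $c\in\R$, set
$$
m_1=e^{g-c}\gamma=M\mu,\qquad M=Ze^{-c},\qquad m=m_0+m_1 .
$$
Let $w_0$, $w_1$ and $w=w_0+w_1$ be the Lebesgue densities of these measures. They can be computed at any point from one evaluation of $g$.

Let $P$ be the lazy Metropolis ball walk for $m$. From $x$, it stays put with probability $1/2$. Otherwise it proposes a uniform point $y$ of the ball $B(x,R^{-2})$, and moves there with probability $\min\{1,w(y)/w(x)\}$.

Given an integer $k$, the algorithm performs independent trials $j=0,1,2,\dots$ as follows.
\begin{enumerate}[label=\arabic*)]
\item Set the level to $c_j=g(0)+\Lambda\sqrt d+\Lambda^2/2-j/4$.
\item Draw a point from $m_0$ and apply $k$ steps of $P$, obtaining a point $Y$.
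\item With probability $w_1(Y)/w(Y)$, return $Y$ and stop.
\end{enumerate}

\begin{theorem}\label{algo_thm}
Let $g$ be $\Lambda$-Lipschitz, $H\geq0$ and $k\geq R^{25}e^H$. The expected number of trials is at most $4(d+\Lambda)^2$, and the law $\nu$ of the output satisfies
\begin{equation}\label{domination}
\frac{\mathrm d\nu}{\mathrm d\mu}\leq14\,e^{\Delta(H)} .
\end{equation}
If $\Delta(H)=0$, then moreover
\begin{equation}\label{chi2}
\int\Big(\frac{\mathrm d\nu}{\mathrm d\mu}-1\Big)^2\dd\mu\leq300(d+\Lambda)^2\delta .
\end{equation}
\end{theorem}

\subsection{A weak Poincar\'e inequality}

The kernel $P$ is reversible with respect to $m$. Its Dirichlet form is
$$
\mathcal D(F)=\langle F,F-PF\rangle_{L^2(m)}
=\frac14\int\frac{1}{|B(y,R^{-2})|}\int_{B(y,R^{-2})}\big(F(x)-F(y)\big)^2\min\{w(x),w(y)\}\dd x\dd y .
$$
The next statement is the core of the paper. It is a weak Poincar\'e inequality in the spirit of \cite{RocknerWang01}.

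\begin{proposition}\label{poincare}
Let $c\in\R$ and $H\geq0$. Let $F:\R^d\to[0,1]$ be measurable, with $\mathcal D(F)\leq R^{-25}e^{-H}$. Then there is a constant $\bar F\in[0,1]$ such that
$$
\int|F-\bar F|\dd m_0\leq3\delta,\qquad\int|F-\bar F|\dd\mu\leq2\delta+\frac{\delta e^{\Delta(H)}}{M}.
$$
\end{proposition}

The idea is to start from a piece of a sphere on which $F$ is large, and to enlarge it while moving to nearby spheres. In the half-plane, the piece then follows a segment. Isoperimetry controls its size, the Lipschitz bound controls the values of $g$ on it, and \eqref{segment} shows that it always has enough mass to be seen by $\mathcal D$.

\begin{proof}
We write $\Delta=\Delta(H)$, and use repeatedly that $R\geq1000(d+\Lambda)$ and $\delta\geq20/R$. Set $G(x)=g(x)-c-I(|x|)$. On the shell $\{1/(4R)\leq|x|\leq R+1\}$, the functions $G$, $\log w_0$ and $\log w_1$ have gradients bounded by $R^2$, and
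\begin{equation}\label{polar_m}
\dd m=\Big(\frac{1}{R+1}+\kappa e^G\Big)\dd r\dd\sigma\geq\frac{1+e^G}{2R}\dd r\dd\sigma .
\end{equation}

\emph{Step 1: a bound on every sphere.} Let $\Gamma(y)$ be the average of $(F-F(y))^2$ over $B(y,R^{-2})$. If $1/(2R)\leq|y|\leq R+1/2$, then $w\geq w(y)/e$ on this ball. Hence
\begin{equation}\label{local_energy}
\int_{1/(2R)\leq|y|\leq R+1/2}\Gamma\dd m\leq4e\,\mathcal D(F).
\end{equation}
Let $\tilde F(x)$ be the average of $F$ over $B(x,R^{-2}-2R^{-3})$. This is a continuous function. If $|x-y|\leq2R^{-3}$, the latter ball lies in $B(y,R^{-2})$ and fills a fraction $(1-2/R)^d\geq1/2$ of it. By Jensen's inequality,
\begin{equation}\label{smoothing}
|\tilde F(x)-F(y)|^2\leq2\Gamma(y)\qquad\text{for }|x-y|\leq2R^{-3}.
\end{equation}
Define
$$
\osc(x)=\max_{|x'-x|\leq R^{-3}}|\tilde F(x')-\tilde F(x)|,\qquad \mathcal B=\{\osc>R^{-5}\}.
$$
The set $\mathcal B$ is open. By \eqref{smoothing}, $\osc(r\omega)^2\leq8\Gamma(r'\omega)$ for $r\leq r'\leq r+R^{-3}$. We average over $r'$ and use \eqref{polar_m} and \eqref{local_energy}. For $1/(2R)\leq r\leq R$, this gives
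$$
\int\osc(r\omega)^2\big(1+e^{G(r\omega)}\big)\dd\sigma\leq64e^2R^4\,\mathcal D(F)\leq R^{-20}e^{-H}.
$$
By Markov's inequality,
\begin{equation}\label{trace}
\int\mathbf 1_{\mathcal B}(r\omega)\big(1+e^{G(r\omega)}\big)\dd\sigma\leq R^{-10}e^{-H}\qquad\text{for all }r\in[1/(2R),R].
\end{equation}

\emph{Step 2: propagation along a segment.} Set $K=\lceil2R^4\rceil$. Let $p,q$ be points of the half-plane with $|p|,|q|\in[1/R,R]$ and $\psi(p)\leq\psi(q)\leq2\pi/3$. Let $A\subset S^n$ be a closed set with $\sigma(A)\geq\capm(\psi(p))$, such that $\tilde F\geq a$ and $g\geq\ell$ on $|p|A$. Assume that, for every $z\in[p,q]$,
\begin{equation}\label{loss}
\sigma\big\{\omega:\ |z|\omega\in\mathcal B,\ g(|z|\omega)\geq\ell-\Lambda|z-p|\big\}\leq\frac{\capm(\psi(z))}{5K}.
\end{equation}
We claim that
\begin{equation}\label{propagation}
\sigma\big\{\omega:\tilde F(|q|\omega)\geq a-\delta/4\big\}\geq\tfrac45\capm(\psi(q)).
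\end{equation}

Divide $[p,q]$ into $K$ equal parts by points $z_i=r_ie_{\psi_i}$, $0\leq i\leq K$. The angles $\psi_i$ are nondecreasing, and $|z_{i+1}-z_i|\leq R^{-3}$. Define closed sets by $A_0=A$ and
$$
A_{i+1}=\big\{\omega\in A_i^{\,\psi_{i+1}-\psi_i}:\ r_{i+1}\omega\notin\mathcal B\big\}.
$$
If the angle between $\omega$ and $\omega'$ is at most $\psi_{i+1}-\psi_i$, the law of cosines gives
$$
|r_{i+1}\omega-r_i\omega'|\leq|z_{i+1}-z_i| .
$$
By induction, $g(r_{i+1}\omega)\geq\ell-\Lambda|z_{i+1}-p|$ for all $\omega\in A_i^{\,\psi_{i+1}-\psi_i}$, so \eqref{loss} bounds the measure of the part that is removed. Also by induction, $\tilde F\geq a-iR^{-5}$ on $r_iA_i$, because the retained points lie outside $\mathcal B$. The last part of Lemma \ref{caps} then gives
$$
\sigma(A_i)\geq\Big(1-\frac{i}{5K}\Big)\capm(\psi_i).
$$
Since $KR^{-5}\leq\delta/4$, the case $i=K$ is \eqref{propagation}.

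The segment subtends an angle at most $2\pi/3$ at the origin. So $1/(2R)\leq|z|\leq R$ on it, and \eqref{trace} is available to verify \eqref{loss}.

\emph{Step 3: sets that are heavy for the floor.} Let $\bar F$ be a median of $\tilde F$ on the unit sphere, and let $r\in[1/R,R]$. We claim that
\begin{equation}\label{floor_claim}
\sigma\{\tilde F(r\,\cdot)\geq a\}\geq R^{-5}e^{-H}\quad\Longrightarrow\quad a\leq\bar F+\delta/4 .
\end{equation}
Apply Step 2 with $p=re_\psi$, where $\capm(\psi)=R^{-5}e^{-H}$, with $q=e_{2\pi/3}$, and with $\ell$ equal to the minimum of $g$ on the sphere of radius $r$. Condition \eqref{loss} follows from \eqref{trace}, since $5K\leq R^5$. Thus $\tilde F\geq a-\delta/4$ on a part of the unit sphere of measure at least $\frac45\cdot\frac23>\frac12$. This proves \eqref{floor_claim}.

\emph{Step 4: sets that are heavy for the Gibbs measure.} We claim that, for $r\in[1/R,R]$ and $s\in\R$,
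\begin{equation}\label{gibbs_claim}
\sigma\{\tilde F(r\,\cdot)\geq a,\ G(r\,\cdot)\geq s\}\geq R^{-5}e^{\Delta-s}\quad\Longrightarrow\quad a\leq\bar F+\delta/2 .
\end{equation}
Call this set $A$, and write $\sigma(A)=\capm(\psi)$. By \eqref{cap_bounds}, $\frac45\capm(\phi)\geq R^{-5}e^{-H}$. If $\psi\geq\phi$, then \eqref{floor_claim} applies directly.

Suppose that $\psi<\phi$. Set $p=re_\psi$, and take $q$ from Lemma \ref{planar}(b). Since $\sin^n\psi\geq\sigma(A)\geq R^{-5}e^{\Delta-s}$, we have on $rA$
$$
g\geq c+I(r)+s\geq c+W(p)+\Delta-5\log R=:\ell .
$$
Let $z\in[p,q]$. By \eqref{segment}, every point counted in \eqref{loss} satisfies $g\geq c+W(z)-H-5\log R$. Equivalently,
$$
e^{G}\geq\frac{R^{-5}e^{-H}}{\sin^n\psi(z)} .
$$
By \eqref{trace} and \eqref{cap_bounds}, the left-hand side of \eqref{loss} is at most $R^{-5}\sin^n\psi(z)\leq\pi nR^{-5}\capm(\psi(z))$. Since $5\pi nK\leq R^5$, condition \eqref{loss} holds. Now \eqref{propagation}, followed by \eqref{floor_claim} on the sphere of radius $|q|$, gives \eqref{gibbs_claim}.

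\emph{Step 5: integration.} Steps 2--4 also apply to $-\tilde F$. For $r\in[1/R,R]$, the set $U_r=\{|\tilde F(r\,\cdot)-\bar F|>\delta/2\}$ therefore satisfies
$$
\sigma(U_r)\leq2R^{-5},\qquad e^s\,\sigma\big(U_r\cap\{G(r\,\cdot)\geq s\}\big)\leq2R^{-5}e^\Delta\quad\text{for all }s\in\R .
$$
The values of $G(r\,\cdot)$ lie in an interval of length $2\Lambda R$. The layer-cake formula thus gives
$$
\int_{U_r}e^{G(r\omega)}\dd\sigma\leq2(1+2\Lambda R)R^{-5}e^\Delta .
$$
Let $D=\{1/R\leq|x|\leq R\}$. Integrating in $r$, we find that $D\cap\{|\tilde F-\bar F|>\delta/2\}$ has $m_0$-measure at most $R^{-2}$ and $m_1$-measure at most $R^{-2}e^\Delta$. By \eqref{smoothing} and \eqref{local_energy}, the set $D\cap\{|\tilde F-F|>\delta/2\}$ has $m$-measure at most $R^{-2}$.

So $D\cap\{|F-\bar F|>\delta\}$ has $m_0$-measure at most $\delta$ and $\mu$-measure at most $\delta e^\Delta/M$. Finally, $m_0(\R^d\setminus D)=1/R\leq\delta$, and $\mu(\R^d\setminus D)\leq\delta$ by \eqref{moments}. Since $|F-\bar F|\leq1$, both estimates follow.
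\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem \ref{algo_thm}]
We write $\Delta=\Delta(H)$ and first consider one trial. By reversibility, $Y$ has law $Fm$, where $F=P^k(w_0/w)$ takes values in $[0,1]$. The spectrum of $P$ lies in $[0,1]$, and $\|w_0/w\|_{L^2(m)}^2\leq m_0(\R^d)=1$. Hence
$$
\mathcal D(F)\leq\max_{0\leq t\leq1}t^{2k}(1-t)\leq\frac1k,
$$
and Proposition \ref{poincare} applies.

The law of $Y$ on the event that it is returned is $Fm_1=MF\mu$. The probability of this event is
$$
a=M\int F\dd\mu=1-\int F\dd m_0 .
$$
If $M\geq e^\Delta$, then $M\geq1$, and Proposition \ref{poincare} gives $a\geq\bar F-3\delta\geq1-a-6\delta$. So $a\geq1/3$ in this case.

We now index these objects by the trial number $j$. Jensen's inequality and Gaussian concentration \cite{Ledoux01} give $\int g\dd\gamma\leq\log Z\leq\int g\dd\gamma+\Lambda^2/2$. Also $|\int g\dd\gamma-g(0)|\leq\Lambda\sqrt d$. Therefore
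$$
e^{-2\Lambda\sqrt d-\Lambda^2/2}\leq M_0\leq1,\qquad M_j=M_0e^{j/4}.
$$
Let $j_*$ be the first index with $M_j\geq e^\Delta$. Then $M_{j_*}\leq e^{\Delta+1/4}$ and $j_*\leq4\Lambda^2+8\Lambda\sqrt d+1$. The probability $\pi_j$ that trial $j$ takes place is at most $(2/3)^{(j-j_*)_+}$. Summing the geometric series, we obtain
$$
\sum_j\pi_j\leq j_*+3\leq4(d+\Lambda)^2,\qquad
\sum_j\pi_jM_j\leq e^{\Delta+1/4}\bigg(\frac{1}{e^{1/4}-1}+\frac{1}{1-\frac23e^{1/4}}\bigg)\leq14e^\Delta .
$$
The first sum is the expected number of trials. The output has density $\varrho=\sum_j\pi_jM_jF_j$ with respect to $\mu$, which proves \eqref{domination}.

If $\Delta=0$, Proposition \ref{poincare} gives
$$
\Big\|\varrho-\sum_j\pi_jM_j\bar F_j\Big\|_{L^1(\mu)}\leq\sum_j\pi_j(2\delta M_j+\delta)\leq11(d+\Lambda)^2\delta .
$$
Since $\int\varrho\dd\mu=1$, it follows that $\|\varrho-1\|_{L^1(\mu)}\leq22(d+\Lambda)^2\delta$. As $|\varrho-1|\leq13$, this proves \eqref{chi2}.
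\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Take $H=\HH((\varepsilon-3)_+)$, so that $H\leq\HH(\varepsilon)+3$, and $k=\lceil R^{25}e^H\rceil$.

If $\varepsilon\geq3$, take $\delta=1/100$. Then \eqref{domination} gives $\Ent(\nu|\mu)\leq\varepsilon-3+\log14\leq\varepsilon$. If $\varepsilon<3$, then $\Delta(H)=0$, and we take $\delta=\varepsilon/(300(d+\Lambda)^2)$. The relative entropy is bounded by the left-hand side of \eqref{chi2}, hence by $\varepsilon$.

In both cases $R\leq Q^C$, and the budget is at most $1+4(d+\Lambda)^2(k+1)\leq Q^Ce^{\HH(\varepsilon)}$.
\end{proof}

\section{Asymptotics of the exponent}\label{asymp_sec}

The shape of $\HH$ is governed by the ratio $\ell=\Lambda/\sqrt n$. We describe its two limits and translate them into the variables of \eqref{criterion}. Note that $\Lambda^2/(2\alpha_\lambda)$ is the energy scale $E_0$ of Proposition \ref{warmup}.

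\subsection{High-dimensional regime}

\begin{proposition}\label{high_dim}
Uniformly for $\Lambda\leq\sqrt n$ and $\varepsilon\geq0$,
$$
\HH(\varepsilon)=\frac12\Big(\frac\Lambda2-\frac\varepsilon\Lambda\Big)_+^2+\mathrm O\Big(\frac{\Lambda^3}{\sqrt n}\Big).
$$
\end{proposition}

\begin{proof}
For $H\leq\Lambda^2/2$, we have $\sqrt n\cos\phi=\sqrt{2H}\,(1+\mathrm O(\ell^2))$ and $1-\sin\phi=\mathrm O(\ell^2)$. Also $(I^*)'=\sqrt n\,(1+\mathrm O(\ell))$ on $[-\Lambda,\Lambda]$. For $v=\Lambda e_\chi$, the mean value theorem gives
$$
I^*(v\cdot e_\phi)-I^*(v_2)=v_1\sqrt{2H}+\mathrm O(\ell\Lambda^2).
$$
In \eqref{Delta}, $v_1$ ranges over $[0,\Lambda]$. Hence $\Delta(H)=(\Lambda^2/2-\Lambda\sqrt{2H})_++\mathrm O(\ell\Lambda^2)$.

The inverse of the main term, in the sense of \eqref{exponent}, is $\HH_\infty(\varepsilon)=\frac12(\Lambda/2-\varepsilon/\Lambda)_+^2$. We obtain $\HH(\varepsilon+C\ell\Lambda^2)\leq\HH_\infty(\varepsilon)$ and $\HH_\infty(\varepsilon+C\ell\Lambda^2)\leq\HH(\varepsilon)$. Both functions are $1$-Lipschitz, and the result follows.
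\end{proof}

At $\varepsilon=0$ we recover the exponent $\Lambda^2/8$ of \cite{Vence26}. For smaller budgets and $\log d\ll\Lambda^2\ll d$, the best guaranteed excess in $J^\lambda$ is
$$
\bigg(\frac{L^2T^2}{2\lambda}-2L\sqrt{\beta T\log N}\bigg)_++\mathrm o(E_0).
$$

\subsection{Low-temperature regime}

\begin{proposition}\label{low_temp}
As $\Lambda^2/n\to+\infty$, uniformly for $n\geq1$ and $0\leq\varepsilon\leq\Lambda^2/2$,
$$
e^{\HH(\varepsilon)/n}=\big(1+\mathrm o(1)\big)\frac{\Lambda^2}{2\varepsilon+2n\log(\Lambda^2/n)} .
$$
\end{proposition}

\begin{proof}
Take $H=\HH(\varepsilon)$ and $S=\sin\phi$. Set $v=\ell e_\chi$ and $b=v\cdot e_\phi$, and let $nE(\chi)$ be the bracket in \eqref{Delta}. By continuity, $\max E=\varepsilon/n$. The formula for $I^*$ gives
$$
E(\chi)=\frac{v_1^2+(v_2)_+^2-b_+^2}{2}+\Big(\arsinh\frac{v_2}{2}-\arsinh\frac b2\Big)+\mathrm O(1).
$$
The first term equals $\frac12\ell^2S\sin(\phi-2\chi)$ for $\phi-\pi/2\leq\chi\leq0$, and it is at most $\frac12\ell^2S^2$ otherwise. The second term is at least $-2\log\ell-\mathrm O(1)$, and it is nonpositive because $v_2\leq b$ by \eqref{angles}.

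Set $X=\frac12\ell^2S-2\log\ell$. The choice $\chi=\phi/2-\pi/4$ gives the first of the inequalities
$$
X-\mathrm O(1)\leq\frac\varepsilon n\leq\frac12\ell^2S+\mathrm O(1).
$$
If $\ell S>1$, then $\log\ell=\mathrm o(\ell^2S)$, and these inequalities prove the result.

If $\ell S\leq1$, then $b=v_1+\mathrm O(1)$ and $v_2\leq1$. With $y=|\sin2\chi|$, we obtain
$$
E(\chi)\leq\frac12\ell^2Sy-\log\big((1+v_1)(1+|v_2|)\big)+\mathrm O(1),\qquad(1+v_1)(1+|v_2|)\geq\max\Big\{\ell,\frac{\ell^2y}{2}\Big\}.
$$
Separating the cases $y\leq1/2$ and $y>1/2$ gives $\varepsilon/n\leq\max\{X/2,X\}+\mathrm O(1)$. Since $\varepsilon\geq0$, it follows that $X=\varepsilon/n+\mathrm O(1)$, which again proves the result.
\end{proof}

In the original variables, with a tolerance $\tau=\varepsilon/\alpha_\lambda$ on $J^\lambda$, each dimension costs a factor asymptotic to
$$
\frac{E_0}{\tau+\frac{2\lambda\beta}{T}\,n\log(\Lambda^2/n)} .
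$$
As $\beta\downarrow0$, this becomes the factor $E_0/\tau$ of Proposition \ref{warmup}. Noise thus acts as an additional tolerance, equal to the temperature multiplied by the entropy $n\log(\Lambda^2/n)$.

\section{Gradient-free feedback}\label{feedback_sec}

So far the algorithm has generated its own noise. A feedback controller must instead react to a given noise, and for this it needs the drift. Let $\bar x=\int x\dd\mu$. In the notation of \cite{LLTT}, the value function and the optimal feedback are
$$
V_\lambda(0,x_0)=-\frac{\log Z}{\alpha_\lambda},\qquad\mathbf u_\lambda^*(0,x_0)=\sqrt{\frac{2\beta}{T}}\,\bar x .
$$

\begin{theorem}\label{feedback}
Let $0<\varepsilon\leq1/4$. Both $\log Z$ and $\bar x$ can be estimated with mean square error at most $\varepsilon^2/3$, hence within $\varepsilon$ with probability at least $2/3$, with budget $Q^Ce^{\HH(0)}$.

Conversely, suppose that an algorithm with budget $N$ estimates one of these two quantities within $\varepsilon$ with probability at least $2/3$, for every $\Lambda$-Lipschitz $g$. Then $1+N\geq Q^{-C}e^{\HH(0)}$.
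\end{theorem}

\begin{proof}
Use Theorem \ref{algo_thm} with $H=\HH(0)$, and average $K$ independent outputs. By \eqref{moments}, \eqref{domination} and \eqref{chi2}, the variance is at most $14Q^2/K$ and the squared bias is at most $300Q^4\delta$. Polynomial values of $K$ and $1/\delta$ therefore suffice for $\bar x$.

For the value, let $\mu^{(s)}$ be the Gibbs law associated with $sg$, which is also $\Lambda$-Lipschitz for $0\leq s\leq1$. Then
$$
\log Z=g(0)+\int_0^1\!\int\big(g-g(0)\big)\dd\mu^{(s)}\dd s .
$$
Draw $s$ uniformly for each sample, and average the values of $g$. Since $|g(x)-g(0)|\leq\Lambda|x|$, the same bounds hold with an extra factor $\Lambda^2$.

For the converse, let $\zeta=10^{-2}Q^{-2}$ and $H=\HH(C_0\log Q+\log(1/\zeta))$. Then $H\geq\HH(0)-C\log Q$, and we may assume that $H>0$. By Lemma \ref{cone_mass}, the functions \eqref{hard} satisfy $Z_0/Z_\theta\leq\zeta$. In particular, $\log Z_\theta-\log Z_0>1/2$.

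The barycenter of $\mu_0$ is $0$. To locate that of $\mu_\theta$, consider the measure $Z_\theta^{-1}\mathbf 1_{\{\theta\cdot x\geq0\}}e^{v\cdot P_\theta}\gamma$. It is dominated by $\mu_\theta$ and agrees with it on $\mathcal C_\theta$, so its mass is at least $1-\zeta$. Under its normalization, $\theta\cdot x$ is a Gaussian variable of mean $v_1\geq0$ and unit variance, conditioned to be positive. Its expectation is therefore at least $\sqrt{2/\pi}$. Bounding the remainder by the Cauchy--Schwarz inequality and \eqref{moments}, we obtain
$$
\int\theta\cdot x\dd\mu_\theta\geq(1-\zeta)\sqrt{2/\pi}-Q\sqrt\zeta>\frac12 .
$$
Thus, for either quantity, no answer is correct for both $g_0$ and $g_\theta$. With the same random seed, the two runs must differ with probability at least $1/3$. This requires an evaluation in $\mathcal C_\theta$. Averaging over $\theta$ gives $Ne^{-H}\geq1/3$.
\end{proof}

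\begin{remark}[Comparison with Gaussian importance sampling]
The estimator of \cite[(4.1)]{LLTT}, like those of \cite{Kappen05,OsherHeatonFung23}, is a convex combination of $N$ Gaussian points. Take $g(x)=\Lambda x_1$ with $\Lambda\geq1$. An error at most $1/4$ requires a point with $x_1\geq\Lambda-1/4$, so success with probability $2/3$ needs $N\geq\frac23e^{(\Lambda-1/4)^2/2}$ in every dimension. This exponent is about four times $\HH(0)$ when $d\gg\Lambda^2\gg1$. As $\lambda\downarrow0$, it grows like $\lambda^{-2}$, whereas $\HH(0)$ grows like $2n\log(1/\lambda)$.
\end{remark}

We finally insert the new estimator into the Euler scheme of \cite{LLTT}. The error analysis uses the martingale property of the optimal drift, a standard tool; see \cite{Lehec13,ConfortiDurmusGentiloni}.

\begin{corollary}[Nearly optimal feedback control]\label{euler}
Let $0<\varepsilon\leq1$. There is an admissible control, constant on the intervals of a uniform grid with at most $Q^C$ steps, such that $J(u)\leq\min J+\varepsilon$. On each interval it is computed from the current state, independent randomness and values of $g$. Its total budget is at most $Q^Ce^{\HH(0)}$, and this is optimal up to a factor $Q^C$.
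\end{corollary}

\begin{proof}
Let $U(t,x)=\log\E\,e^{g(x+B_{1-t})}$. The optimal feedback for \eqref{normalized} is $\mathbf u^*=\nabla U$, and $|\mathbf u^*|\leq\Lambda$. Moreover, $\sqrt{1-t}\,\mathbf u^*(t,x)$ is the barycenter associated with the $\Lambda$-Lipschitz function $g(x+\sqrt{1-t}\,\cdot)$.

Let $h$ be the time step. At each grid time $t_i\leq1-h$, use Theorem \ref{feedback} to estimate $\mathbf u^*(t_i,X_{t_i})$ with mean square error at most $h$. Project the estimate onto the ball of radius $\Lambda$, and use it as the control on $[t_i,t_{i+1})$. It\^o's formula for $U(t,X_t)$ gives
$$
J(u)-\min J=\E\,S,\qquad S=\frac12\int_0^1|u_t-\mathbf u^*(t,X_t)|^2\dd t\leq2\Lambda^2 .
$$

By Girsanov's theorem, there is a probability measure $\mathbb P^*$ with $\Ent(\mathbb P^*|\mathbb P)=\E^*S$, under which $X$ has drift $\mathbf u^*$ and is independent of the random seeds. The law of the seeds is unchanged. Under $\mathbb P^*$, the process $\mathbf u^*(t,X_t)$ is a martingale bounded by $\Lambda$. Orthogonality of its increments gives $\E^*S\leq h+h\Lambda^2$. By Pinsker's inequality,
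$$
\E\,S\leq\E^*S+2\Lambda^2\sqrt{\E^*S/2},
$$
which is at most $\varepsilon$ for some $h\geq Q^{-C}$. Optimality follows from Theorem \ref{main}, since $\HH(\varepsilon)\geq\HH(0)-1$.
\end{proof}

\section{Conclusion and further comments}\label{conclusion_sec}

For Lipschitz objectives, the single function \eqref{Delta} describes what a budget of evaluations can achieve for the criterion \eqref{criterion}. The hardest objectives are radial outside a hidden cone, and a local walk with a radial floor overcomes any other landscape at the same exponential cost. The statement has the following limits.

\medskip
\paragraph{\bf Polynomial factors.}
We have not optimized the constant $C$, and the step size $R^{-2}$ is not meant for practical use. Theorem \ref{main} is informative when $\HH(\varepsilon)$ dominates $\log Q$. For sampling in the dimension-free limit, the result of \cite{Vence26} is more precise, since it identifies the prefactor and gives exact samples. In a fixed small dimension, rates such as those of \cite{HolzmullerBach25} are the appropriate description.

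\medskip
\paragraph{\bf Feedback control at large tolerance.}
The lower bound in Theorem \ref{main} applies, for every $\varepsilon$, to controllers that react to a given noise. Corollary \ref{euler} matches it when $\varepsilon=\mathrm O(\log Q)$. For larger $\varepsilon$, our algorithm simulates the terminal state of an $\varepsilon$-optimal control, but does not compute its drift. We do not know whether the exponent $\HH(\varepsilon)$ can then be attained in feedback form.

\medskip
\paragraph{\bf Other penalties.}
The geometric argument relies on rotation invariance and on the convexity of $W$. Both persist if the quadratic penalty in \eqref{energy} is replaced by a convex increasing function of the distance. We expect an analogous formula for such Gibbs measures, including Lipschitz potentials on a ball, but have not proved it here.

\begin{thebibliography}{99}

\bibitem{Chak24}
M. Chak,
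\emph{On theoretical guarantees and a blessing of dimensionality for nonconvex sampling},
arXiv:2411.07776, 2024.

\bibitem{ConfortiDurmusGentiloni}
G. Conforti, A. Durmus, and M. Gentiloni Silveri,
\emph{KL convergence guarantees for score diffusion models under minimal data assumptions},
arXiv:2308.12240, 2023.

\bibitem{FLM77}
T. Figiel, J. Lindenstrauss, and V. D. Milman,
The dimension of almost spherical sections of convex bodies,
\emph{Acta Math.} \textbf{139} (1977), 53-94.

\bibitem{Follmer85}
H. F\"ollmer,
An entropy approach to the time reversal of diffusion processes,
in \emph{Stochastic Differential Systems, Filtering and Control},
Lecture Notes in Control and Information Sciences \textbf{69}, Springer, 1985, pp.~156-163.

\bibitem{GeLeeRisteski18}
R. Ge, H. Lee, and A. Risteski,
\emph{Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition},
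arXiv:1812.00793, 2018.

\bibitem{GopiLeeLiu22}
S. Gopi, Y. T. Lee, and D. Liu,
Private convex optimization via exponential mechanism,
in \emph{Conference on Learning Theory}, 2022.

\bibitem{HeZhang25}
Y. He and C. Zhang,
\emph{On the query complexity of sampling from non-log-concave distributions},
arXiv:2502.06200, 2025.

\bibitem{Hesterberg95}
T. Hesterberg,
Weighted average importance sampling and defensive mixture distributions,
\emph{Technometrics} \textbf{37} (1995), 185-194.

\bibitem{HolzmullerBach25}
D. Holzm\"uller and F. Bach,
Convergence rates for non-log-concave sampling and log-partition estimation,
\emph{J. Mach. Learn. Res.} \textbf{26} (2025).

\bibitem{Kappen05}
H. J. Kappen,
Path integrals and symmetry breaking for optimal control theory,
\emph{J. Stat. Mech. Theory Exp.} 2005, P11011.

\bibitem{Ledoux01}
M. Ledoux,
\emph{The Concentration of Measure Phenomenon},
American Mathematical Society, 2001.

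\bibitem{Lehec13}
J. Lehec,
Representation formula for the entropy and functional inequalities,
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{49} (2013), 885-899.

\bibitem{LLTT}
Q. Li, S. Li, E. Tadmor, and E. Tr\'elat,
\emph{Optimal drift optimizer for non-convex optimization},
arXiv:2605.24485, 2026.

\bibitem{NemirovskyYudin83}
A. S. Nemirovsky and D. B. Yudin,
\emph{Problem Complexity and Method Efficiency in Optimization},
Wiley, 1983.

\bibitem{OsherHeatonFung23}
S. Osher, H. Heaton, and S. Wu Fung,
A Hamilton-Jacobi-based proximal operator,
\emph{Proc. Natl. Acad. Sci. USA} \textbf{120} (2023), e2220469120.

\bibitem{RocknerWang01}
M. R\"ockner and F.-Y. Wang,
Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups,
\emph{J. Funct. Anal.} \textbf{185} (2001), 564-603.

\bibitem{TorrieValleau77}
G. M. Torrie and J. P. Valleau,
Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling,
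\emph{J. Comput. Phys.} \textbf{23} (1977), 187-199.

\bibitem{Vence26}
R. Vence-Nogueira,
\emph{The dimension-free query complexity of exact Gaussian tilting},
arXiv:2612.35381, 2026.

\end{thebibliography}
\end{document}
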